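# The optimal rate of stable short-step three-term methods with prescribed parameters for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the three-term direction of conjugate gradient projection methods can solve an unconstrained $L$-Lipschitz monotone equation, when the projection is omitted and the parameters are prescribed in advance. The parameters may vary from step to step, subject to three conditions. Step lengths are nonnegative and momentum factors lie in $[0,1]$; each function value enters the iterates with weight $O(1/L)$; and the residuals stay within a polynomial factor of $LR$, where $R$ is the initial distance to a solution. Under these conditions, the optimal worst-case bound on the smallest of the first $N$ residuals has exact order $LR/\sqrt{N\ln N}$. Such methods can therefore beat the order $N^{-1/2}$ of the extragradient method, but cannot reach the order $N^{-1}$, which is known to be attainable with a fourth term. The obstruction is nonlinear, since three terms attain $N^{-1}$ on affine problems.

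**Mathematics Subject Classification** 90C30 · 90C60 · 65K05 · 47H05

## 1 Introduction

This paper concerns the system of equations

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a zero $x^*$ and satisfies

$$(F(x)-F(y))^T(x-y)\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\qquad\forall x,y\in\mathbb R^n. \tag{1.2}$$

For iterates $x_k$ we write $F_k=F(x_k)$, $y_{k-1}=F_k-F_{k-1}$ and $R=\|x_0-x^*\|$.

Many low-storage methods for Problem (1.1) follow Solodov and Svaiter [13]. They compute a trial point $z_k=x_k+w_k$, where $w_k=\alpha_kd_k$, and then take

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k). \tag{1.3}$$

Ahookhosh et al. [1], and later Koorapetse and Kaelo [7], used (1.3) with the three-term direction

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kw_{k-1}-\theta_ky_{k-1}\quad(k\ge1). \tag{1.4}$$

The convergence statements of [7] are that the iterates are bounded and that $\liminf\|F_k\|=0$. We ask what rate can accompany these two statements for the direction (1.4). For the two methods of [7] with a fixed initial step, the worst-case rate is no better than $N^{-1/2}$ (Proposition 2.1). We therefore accept the trial point, $x_{k+1}=z_k$, and treat $\alpha_k,\beta_k,\theta_k$ as sequences to be chosen in advance. Each iteration then costs one evaluation of $F$.

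This family contains the extragradient method [8] and Popov's method [10], whose residuals are $O(LR/\sqrt N)$ [4,5]. It also contains the anchored gradient method of Ryu et al. [11], for which the same order was recently proved by Surina et al. [14]; see also Cai and Zheng [2]. Golowich et al. [3] used affine problems to prove a lower bound of order $N^{-1/2}$ for multistep methods with constant coefficients. Variable coefficients escape such bounds on bilinear problems, as shown by Wu et al. [17]. Among all first-order methods the optimal order is $LR/N$, by Yoon and Ryu [18]. The method of Tran-Dinh and Luo [16] attains it, and can be written as (1.4) with one further term, a multiple of $y_{k-2}$.

We show that the optimal order for three terms lies strictly between these two rates. It is

$$\frac{LR}{\sqrt{N\ln N}} \tag{1.5}$$

for prescribed parameters with $\alpha_k\ge0$, $0\le\alpha_k\beta_k\le1$, weights of size $O(1/L)$ and polynomially bounded residuals (Assumption 4.1). To our knowledge, both the upper and the lower bound are new. The logarithm has the same origin in both. Progress beyond $N^{-1/2}$ requires stretches of unstable iterations, and only a polynomial amount of amplification can be afforded.

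Sect. 2 motivates the problem and states the algorithm, and Sect. 3 proves its convergence and rate. Sect. 4 contains the lower bound and the problems behind it. Sect. 5 concludes.

## 2 Motivation and algorithm

We begin with the methods 3TCGPB1 and 3TCGPB2 of [7]. Their parameter $\beta_k$ is

$$\beta_k^{\rm DPRP}=\frac{F_k^Ty_{k-1}}{\|F_{k-1}\|^2}-\frac{\sigma\|y_{k-1}\|^2F_k^Td_{k-1}}{\|F_{k-1}\|^4}, \tag{2.1}$$

or the maximum of this number and a nonpositive threshold. In either case $|\beta_k|\le|\beta_k^{\rm DPRP}|$. The two methods use, respectively,

$$\theta_k=\frac{\sigma F_k^Ty_{k-1}(\|w_{k-1}\|^2-d_{k-1}^Tw_{k-1})}{\|F_{k-1}\|^4},\qquad
\theta_k=\frac{F_k^Tw_{k-1}}{\|F_{k-1}\|^2}-\frac{\sigma(F_k^Ty_{k-1})(d_{k-1}^Tw_{k-1})}{\|F_{k-1}\|^4}. \tag{2.2}$$

The step $\alpha_k$ is found by backtracking from a fixed $\bar\alpha>0$, and the search terminates whenever $F_k^Td_k<0$. Below we identify $\mathbb R^2$ with $\mathbb C$.

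**Proposition 2.1** *Fix $\sigma$ and $\bar\alpha$, let $N$ be sufficiently large, and put $\omega=1/(4\bar\alpha\sqrt N)$. On the monotone map $F(x)=\mathrm i\omega x$ with $x_0=1$, both methods satisfy $\|F_k\|\ge1/(5\bar\alpha\sqrt N)$ for all $k\le N$.*

*Proof* Suppose that $\|d_{k-1}\|\le2\|F_{k-1}\|$. By (1.3),

$$\|x_k-x_{k-1}\|\le\|w_{k-1}\|\le2\bar\alpha\|F_{k-1}\|,\qquad \|y_{k-1}\|\le2\bar\alpha\omega\|F_{k-1}\|.$$

Then (2.1) and (2.2) give $\|d_k+F_k\|\le O(\omega)\|F_k\|$, with a constant depending only on $\sigma$ and $\bar\alpha$. For large $N$, induction shows that every $d_k$ is a descent direction with $\|d_k\|\le2\|F_k\|$.

Since $F(z_k)^Tz_k=0$, step (1.3) is the projection onto a line through the origin. Hence

$$|x_{k+1}|^2=|x_k|^2-|x_{k+1}-x_k|^2\ge(1-4\bar\alpha^2\omega^2)|x_k|^2.$$

Thus $|x_k|^2\ge3/4$ for $k\le N$, which gives the claim. □

From now on $x_{k+1}=z_k$. Replacing $F$ by $F/L$, we take $L=1$. With $a_k=\alpha_k$, $b_k=\alpha_k\beta_k$ and $c_k=\alpha_k\theta_k$, the iteration becomes

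$$x_{k+1}=x_k+w_k,\qquad w_k=-a_kF_k+b_kw_{k-1}-c_ky_{k-1},\qquad b_0=c_0=0. \tag{2.3}$$

A *schedule* is a sequence of real triples $(a_k,b_k,c_k)$ that does not depend on $F$ or $x_0$. It may depend on the horizon $N$, and we allow $a_k=0$.

Popov's method uses the triple $(\tau,0,\tau)$. The extragradient method alternates $(\tau,0,0)$ and $(0,0,\tau)$. The anchored gradient method $x_{k+1}=x_k-\tau_kF_k+\rho_k(x_0-x_k)$, with $\rho_k>0$, has

$$c_k=\frac{\rho_k\tau_{k-1}}{\rho_{k-1}},\qquad b_k=\frac{\rho_k(1-\rho_{k-1})}{\rho_{k-1}},\qquad a_k=\tau_k-c_k\qquad(k\ge1).$$

Setting $b_k=c_k=0$ restarts the iteration, so concatenations of schedules are again schedules.

Our building block is Halpern's iteration [6] for the map $T=I-\tau F$:

$$x_0=p,\qquad x_{k+1}=\frac{p+(k+1)Tx_k}{k+2}. \tag{2.4}$$

The anchor $p$ can be eliminated in the usual way (see [15]), which gives

$$(k+2)w_k=-\tau F_k+kw_{k-1}-\tau ky_{k-1}.$$

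By (1.2), $T$ has Lipschitz constant $q=(1+\tau^2)^{1/2}$. A block of $m$ iterations can therefore amplify errors by about $e^{m\tau^2/2}$, which suggests the customary choice $\tau\approx m^{-1/2}$. We use a larger step, accept an amplification of $m^{1/4}$, and remove its effect with a second block.

**Algorithm 1** Restarted three-term method

1. Choose $x_0\in\mathbb R^n$ and set $k=0$.
2. **for** $t=1,2,\dots$, with $m=2^t$, **do**
3. &emsp;**for** $\tau=\sqrt{(\ln m)/(2m)}$ and then $\tau=1/\sqrt m$ **do**
4. &emsp;&emsp;**for** $j=0,\dots,m-1$ **do**
5. &emsp;&emsp;&emsp;Set $d_k=-F_k+(j/\tau)w_{k-1}-jy_{k-1}$, so that $d_k=-F_k$ if $j=0$.
6. &emsp;&emsp;&emsp;Set $w_k=\tau d_k/(j+2)$, $x_{k+1}=x_k+w_k$ and $k=k+1$.
7. **end** all loops

## 3 Global convergence of the proposed method

We work under the following hypothesis.

**Assumption 3.1** The map $F$ satisfies (1.2) with $L=1$ and has a zero $x^*$.

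The first lemma bounds the residuals of a block in terms of an arbitrary reference point. Estimating consecutive differences in this way follows Sabach and Shtern [12].

**Lemma 3.2** *Let Assumption 3.1 hold, and let $x_k$ be given by (2.4) with $0<\tau\le1$. For every $u\in\mathbb R^n$ and $k\ge0$,*

$$\|F_k\|\le2q^k\left(\|F(u)\|+\frac{2+\ln(k+1)}{(k+1)\tau}\|p-u\|\right). \tag{3.1}$$

*Proof* Put $D=\|p-u\|$ and $\varphi=\tau\|F(u)\|$. We have $\|Tx-u\|\le q\|x-u\|+\varphi$, and $x_k$ lies between $p$ and $Tx_{k-1}$. By induction, $\|x_k-u\|$ and $\|Tx_{k-1}-u\|$ are both at most $q^k(D+k\varphi)$. Hence, for $k\ge1$,

$$\max\{\|x_k-p\|,\|Tx_{k-1}-p\|\}\le q^k(2D+k\varphi). \tag{3.2}$$

From (2.4),

$$(k+2)w_k=(k+1)(Tx_k-Tx_{k-1})+\frac{Tx_{k-1}-p}{k+1}\qquad(k\ge1).$$

Also $2\|w_0\|=\tau\|F(p)\|\le2D+\varphi$. Using (3.2), a second induction gives

$$(k+2)\|w_k\|\le q^k\Big(2D\sum_{j=1}^{k+1}\frac1j+(k+1)\varphi\Big).$$

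Finally, $(k+1)\tau F_k=p-x_k-(k+2)w_k$. Combining this identity with the last two bounds proves (3.1). □

The next lemma shows that a block ends close to a point with a small residual, even if its own final residual is much larger.

**Lemma 3.3** *In the setting of Lemma 3.2, let $m\ge1$ and $\Delta=2\tau\sqrt m\,e^{m\tau^2/2}\|F(p)\|$. For every zero $x^*$,*

$$\|x_k-x^*\|\le\|p-x^*\|+\Delta\qquad(k\le m), \tag{3.3}$$

*and there is a point $u$ with*

$$\|F(u)\|\le\frac{2\|p-x^*\|}{m\tau},\qquad\|x_m-u\|\le\Delta+\frac{2\|p-x^*\|}{m}. \tag{3.4}$$

*Proof* The resolvent $J=(I+\tau F)^{-1}$ is everywhere defined, is nonexpansive and fixes $x^*$. Define $u_0=p$ and $u_{k+1}=(p+(k+1)Ju_k)/(k+2)$. Then $\|u_k-x^*\|\le\|p-x^*\|$. Lieder [9] proved that this iteration, for any nonexpansive $J$ on a Hilbert space with a fixed point $x^*$, satisfies

$$\|u_k-Ju_k\|\le\frac{2\|p-x^*\|}{k+1}. \tag{3.5}$$

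Put $z=Ju_k$, so that $u_k=z+\tau F(z)$. By monotonicity,

$$\begin{aligned}\|Tx_k-z\|^2&\le\|x_k-z\|^2-2\tau F(z)^T(x_k-z)+\tau^2\|F_k\|^2\\&\le\|x_k-u_k\|^2+\tau^2\|F_k\|^2.\end{aligned}$$

Moreover, $\|x_{k+1}-u_{k+1}\|\le\|Tx_k-z\|$. Lemma 3.2 with reference point $p$ gives $\|F_k\|\le2e^{m\tau^2/2}\|F(p)\|$ for $k\le m$. Summing over $k$, we get $\|x_k-u_k\|\le\Delta$ for $k\le m$, and (3.3) follows. For $u=Ju_m$ we have $\tau F(u)=u_m-Ju_m$, so (3.5) gives (3.4). □

**Theorem 3.4** *There is an absolute constant $C$ such that, under Assumption 3.1, the iterates of Algorithm 1 satisfy $\|x_k-x^*\|\le CR$ for all $k$, and*

$$\min_{k\le N}\|F_k\|\le\frac{CR}{\sqrt{N\ln N}}\qquad(N\ge2). \tag{3.6}$$

*Moreover, $\{x_k\}$ converges to a zero of $F$.*

*Proof* Let $p_t$ be the starting point of stage $t$. With $m=2^t$, put

$$R_t=\|p_t-x^*\|,\qquad r_t=\sqrt{m\ln m}\,\|F(p_t)\|.$$

In the first block $e^{m\tau^2/2}=m^{1/4}$, so Lemma 3.3 applies with $\Delta=\sqrt2\,m^{-1/4}r_t$. By Lemma 3.2, the end point $p'$ of this block satisfies $\|F(p')\|\le2m^{1/4}\|F(p_t)\|$. The value of $\Delta$ for the second block is therefore $2\sqrt e\,\|F(p')\|\le8m^{-1/4}r_t$. By (3.3), every iterate of stage $t$, including $p_{t+1}$, satisfies

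$$\|x_k-x^*\|\le R_t+10m^{-1/4}r_t. \tag{3.7}$$

Now apply Lemma 3.2 to the second block, using the point $u$ that (3.4) provides for the first. This gives

$$\|F(p_{t+1})\|\le2\sqrt e\left[\frac{2\sqrt2R_t}{\sqrt{m\ln m}}+\frac{2+\ln(m+1)}{\sqrt m}\Big(\sqrt2\,m^{-1/4}r_t+\frac{2R_t}m\Big)\right].$$

Multiplying by $\sqrt{2m\ln(2m)}\le2\sqrt{m\ln m}$, we obtain an absolute constant $C_1\ge2$ with

$$r_{t+1}\le C_1\big(R_t+m^{-1/5}r_t\big). \tag{3.8}$$

Let $Z_t=\max\{R_t,r_t/C_1\}$. Then $Z_1=R$, and (3.7) and (3.8) give

$$Z_{t+1}\le(1+10C_12^{-t/5})Z_t.$$

The product of these factors converges, so $Z_t\le C_2R$ with $C_2$ absolute. Together with (3.7), this bounds the iterates.

Stage $t$ ends at iteration $2^{t+2}-4$. For $N\ge4$, let $t$ be the last stage completed by iteration $N$. Then $2^{t+1}\ge\max\{4,N/4\}\ge\sqrt N$, and therefore

$$\|F(p_{t+1})\|\le\frac{\sqrt8\,C_1C_2R}{\sqrt{N\ln N}}.$$

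For $N<4$, use $\|F_0\|\le R$. This proves (3.6).

Finally, $\{p_t\}$ is bounded and $F(p_t)\to0$, so a subsequence tends to a zero $\bar x$. Inequality (3.7) holds for every zero, in particular for $\bar x$, and its last terms are summable over $t$. Hence $x_k\to\bar x$. □

## 4 Lower bound and worst-case problems

Unrolling (2.3) gives

$$x_k=x_0-\sum_{j<k}H_{kj}F_j, \tag{4.1}$$

where the weights $H_{kj}$ depend only on the schedule. Fix $N\ge2$ and $M,K\ge1$.

**Assumption 4.1**

**B1.** (Signs) $a_k\ge0$ and $0\le b_k\le1$ for $k<N$.

**B2.** (Short steps) $|H_{kj}|\le M$ for $j<k\le N$.

**B3.** (Stability) For every problem in $\mathbb R^3$ satisfying Assumption 3.1 and every $x_0$, we have $\|F_k\|\le KR$ for $k\le N$.

The three methods listed after (2.3), with their standard parameters, satisfy these conditions with constants independent of $N$. So does Algorithm 1. Indeed, in (2.4) we have $H_{kj}=\tau(j+1)/(k+1)\le1$, and these weights do not change after a restart. Condition B3 follows from Theorem 3.4.

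Assumption 4.1 is in force through Theorem 4.6. Put $P=10MNK$. For $0\le k\le l<N$, define

$$\pi_{k,l}=\prod_{j=k+1}^lb_j,\qquad B_{k,l}=\sum_{j=k}^l\pi_{k,j},\qquad G_{k,l}=\prod_{j=k+1}^l\Big(b_j^2+\frac{c_j^2}4\Big)^{1/2},$$

where empty products equal $1$. Define also $v_0=a_0$ and, for $1\le k<N$,

$$v_k=a_k+b_kv_{k-1},\qquad\delta_k=c_k-b_kv_{k-1},\qquad\gamma_k=\min\{v_{k-1},|\delta_k|\}.$$

By B1, $v_k\ge0$. On the constant scalar map $F\equiv1$ we have $w_k=-v_k$. Hence the numbers

$$t_k=\sum_{j<k}v_j=\sum_{j<k}H_{kj}$$

are nondecreasing and lie in $[0,MN]$. In particular, $0\le\gamma_k\le MN$.

**Lemma 4.2** *Let $1\le k\le l<N$. Then $|c_k|\le3M$. If $|c_k|>2Mb_k$, then $|c_k|B_{k,l}\le4M$.*

*Proof* Let $h=H_{k,k-1}$. The coefficient of $-F_{k-1}$ is $h$ in $w_{k-1}$, and it is $(b_kh-c_k)\pi_{k,j}$ in $w_j$ for $j\ge k$. Thus $H_{l+1,k-1}=h+(b_kh-c_k)B_{k,l}$, and B2 gives

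$$|c_k|B_{k,l}\le2M+Mb_kB_{k,l}.$$

The first claim is the case $l=k$. For the second, absorb the last term into the left-hand side. □

The next lemma is the only place where nonlinear problems are needed. One coordinate acts as a clock. At a chosen iteration it releases a fast rotation in the other two coordinates, whose growth is then measured by a determinant.

**Lemma 4.3** *If $1\le k<N$ and $\gamma_k\ge P^{-3}$, then $G_{k,l}\le P^{37}$ for $k\le l<N$.*

*Proof* Put

$$\eta=P^{-3},\qquad \nu=P^{-5},\qquad \varepsilon=\nu^2\eta/4,\qquad \lambda=\nu+\mathrm i/2.$$

Note that $\nu M^2N^2\le\eta/100$.

*Step I: the clock.* Let $s_j$ be the iterates for the scalar map $s\mapsto\nu s$ with $s_0=1$. Induction in (4.1) gives the first of the following bounds, and substituting it back into (4.1) gives the second:

$$|s_j-1|\le2\nu MN,\qquad|s_j-1+\nu t_j|\le2\nu^2M^2N^2\le\frac{\nu\eta}{50}\qquad(j\le N). \tag{4.2}$$

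Set $s^+=1-\nu t_{k-1}-\nu\eta/4$ and $s^-=s^+-\nu\eta/2$, so that $0<s^-<s^+<1$. Since $t_j$ is nondecreasing and $t_k-t_{k-1}\ge\eta$, we have

$$s_j\ge s^+\quad(j<k),\qquad s_j\le s^-\quad(k\le j\le N).$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,s^-]$, $\chi=1$ on $[s^+,\infty)$ and $|\chi'|\le4/(\nu\eta)$.

*Step II: two problems.* On $\mathbb R\times\mathbb C=\mathbb R^3$, consider

$$\begin{aligned}F(s,z)&=\big(\nu s,\ \lambda z-\varepsilon\lambda\chi(s)\big),\\ \widetilde F(s,z)&=\big(\nu s,\ \lambda z+\varepsilon(\nu-\lambda)s\chi(s)\big).\end{aligned} \tag{4.3}$$

In each map the term containing $\chi$ is $\nu$-Lipschitz. The linear part is $\nu$-strongly monotone and has norm $|\lambda|\le1-\nu$. Both maps are therefore monotone and $1$-Lipschitz, and both vanish at the origin.

Start both runs at $(1,\varepsilon)$, so that $R\le2$. Write the iterates as $(s_j,\varepsilon\zeta_j)$ and $(s_j,\varepsilon\widetilde\zeta_j)$. For $j<k$, the second components of the function values, divided by $\varepsilon$, are

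$$\lambda(\zeta_j-1)\qquad\text{and}\qquad\lambda(\widetilde\zeta_j-s_j)+\nu s_j.$$

By induction, $\zeta_j=1$ and $\widetilde\zeta_j=s_j$ for $j\le k$. For $j\ge k$ these components are $\lambda\zeta_j$ and $\lambda\widetilde\zeta_j$. Hence B3 gives

$$|\zeta_j|,\ |\widetilde\zeta_j|\le4K/\varepsilon\qquad(k\le j\le N). \tag{4.4}$$

*Step III: the determinant.* Let $W_j=\zeta_j\widetilde\zeta_{j+1}-\zeta_{j+1}\widetilde\zeta_j$. By (2.3),

$$\zeta_{k+1}=1-(a_k+c_k)\lambda,\qquad\widetilde\zeta_{k+1}=s_k\zeta_{k+1}+b_k(s_k-s_{k-1})+c_k\nu s_{k-1}.$$

Thus $W_k=b_k(s_k-s_{k-1})+c_k\nu s_{k-1}$. By (4.2) and Lemma 4.2,

$$|W_k-\nu\delta_k|\le\frac{\nu\eta}{25}+6\nu^2M^2N\le\frac{\nu\eta}{10}.$$

Since $|\delta_k|\ge\eta$, we get $|W_k|\ge\nu\eta/2$.

For $k<j<N$, both sequences satisfy the recurrence

$$\zeta_{j+1}=\big(1+b_j-(a_j+c_j)\lambda\big)\zeta_j-(b_j-c_j\lambda)\zeta_{j-1}.$$

Therefore $W_j=(b_j-c_j\lambda)W_{j-1}$. We also have $|b_j-c_j\lambda|\ge(1-2\nu)|b_j-\mathrm ic_j/2|$ and $(1-2\nu)^N\ge1/2$. With (4.4), this gives

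$$G_{k,l}\le\frac{2|W_l|}{|W_k|}\le\frac{128K^2}{\varepsilon^2\nu\eta}=2048K^2P^{34}\le P^{37}.\qquad\square$$

We now run the same schedule on the slow rotation

$$F(x)=\mathrm i\omega x,\qquad x\in\mathbb C,\qquad x_0=1,\qquad\omega=\frac1{40M\sqrt{N\ln P}}. \tag{4.5}$$

Fix $1\le r\le N$. Put $X=\max_{j\le r}|x_j|\ge1$ and $Q=P^{41}$. Let $E_k=x_k^Tw_k$, with the inner product of $\mathbb R^2$, and let $E_k^-=\max\{-E_k,0\}$. Since

$$|x_{k+1}|^2-|x_k|^2=2E_k+|w_k|^2, \tag{4.6}$$

the numbers $E_k^-$ bound the progress of the method. Lemma 4.3 does not control every product $G_{k,l}$, but the exceptions occur only where $E_k$ is negligible.

**Lemma 4.4** *If $0\le k\le l<r$ and $G_{k,l}>Q$, then $|E_k|\le X^2/(500N^2)$.*

*Proof* Let $e_j=w_j+v_jF_j$. Then $e_0=0$, and $E_j=x_j^Te_j$ because $x_j^TF_j=0$. From (2.3) and $y_{j-1}=\mathrm i\omega w_{j-1}$ we obtain two expressions for $e_j$:

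$$\begin{aligned}e_j&=b_je_{j-1}-\delta_jy_{j-1}\\&=(b_j-\mathrm i\omega c_j)e_{j-1}+v_{j-1}(\mathrm i\omega c_jF_{j-1}+b_jy_{j-1}).\end{aligned}$$

For $1\le j<r$, the vectors multiplying $\delta_j$ and $v_{j-1}$ have norm at most $(2\omega+3M\omega^2)X\le X$. Using the better of the two expressions, we get

$$|e_j|\le|b_j-\mathrm i\omega c_j|\,|e_{j-1}|+\gamma_jX.$$

Consequently,

$$|e_k|\le X\sum_{j=1}^k\gamma_j\prod_{h=j+1}^k|b_h-\mathrm i\omega c_h|.$$

Each product is at most $(1+9M^2\omega^2)^{N/2}\le2$. It is also at most $G_{j,k}$, because $\omega\le1/2$. There are two cases.

*Case I* If $\gamma_j<P^{-3}$, the $j$th term is at most $2P^{-3}$.

*Case II* If $\gamma_j\ge P^{-3}$, Lemma 4.3 gives $G_{j,k}=G_{j,l}/G_{k,l}\le P^{-4}$. Since $\gamma_j\le P$, the $j$th term is at most $P^{-3}$.

Hence $|e_k|\le2NP^{-3}X\le X/(500N^2)$, and the claim follows. □

**Lemma 4.5** *Let $S=\sum_{l<r}E_l^-$ and $Y=(\sum_{l<r}|w_l|^2)^{1/2}$. Then $S\le X^2/8+XY/10$.*

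*Proof* For $1\le k<r$, take the inner product of (2.3) with $x_k=x_{k-1}+w_{k-1}$. The term with $a_k$ vanishes, and we get

$$E_k\ge b_kE_{k-1}+b_k|w_{k-1}|^2-|c_k|\omega X|w_{k-1}|. \tag{4.7}$$

Put $\kappa_k=c_k^2/(2Mb_k)^2$ if $0<|c_k|\le2Mb_k$, and $\kappa_k=0$ otherwise. Put $\hat c_k=|c_k|$ if $|c_k|>2Mb_k$, and $\hat c_k=0$ otherwise. When $\kappa_k>0$, the last two terms of (4.7) sum to at least $-c_k^2\omega^2X^2/(4b_k)\ge-M^2\omega^2X^2\kappa_k$. So in all cases

$$E_k^-\le b_kE_{k-1}^-+M^2\omega^2X^2\kappa_k+\hat c_k\omega X|w_{k-1}|. \tag{4.8}$$

Fix $l<r$. Let $k_0$ be the largest $k\le l$ with $G_{k,l}>Q$, and let $k_0=0$ if there is none. Iterating (4.8) from $k_0$, and using Lemma 4.4 or $E_0=0$, gives

$$E_l^-\le\frac{X^2}{500N^2}+M^2\omega^2X^2\sum_{k=k_0+1}^l\kappa_k\pi_{k,l}+\omega X\sum_{k=1}^l\hat c_k\pi_{k,l}|w_{k-1}|. \tag{4.9}$$

We bound the first sum. Since $0\le\kappa_j\le1$ and $M\ge1$,

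$$b_j^2+c_j^2/4\ge b_j^2(1+\kappa_j)\ge b_j^2e^{\kappa_j/2}.$$

Write $U_k=\sum_{j=k+1}^l\kappa_j$ and $\phi(u)=\min\{1,Qe^{-u/4}\}$. For $k_0<k\le l$ we have $G_{k,l}\le Q$, and hence $\pi_{k,l}\le\phi(U_k)$. The function $\phi$ is nonincreasing and $U_{k-1}-U_k=\kappa_k\le1$. Therefore

$$\sum_{k=k_0+1}^l\kappa_k\pi_{k,l}\le\int_0^\infty\phi(u-1)\,du=5+4\ln Q\le166\ln P.$$

Now sum (4.9) over $l<r$. By Lemma 4.2 and the Cauchy–Schwarz inequality,

$$\sum_{l<r}\sum_{k=1}^l\hat c_k\pi_{k,l}|w_{k-1}|=\sum_{k=1}^{r-1}\hat c_kB_{k,r-1}|w_{k-1}|\le4M\sqrt N\,Y.$$

With $\omega$ from (4.5), we conclude that

$$S\le\Big(\frac1{1000}+\frac{166}{1600}\Big)X^2+\frac{XY}{10}\le\frac{X^2}8+\frac{XY}{10}.\qquad\square$$

**Theorem 4.6** *For every schedule satisfying Assumption 4.1, the iterates on Problem (4.5), for which $R=1$, satisfy*

$$\min_{k\le N}\|F_k\|\ge\frac1{60M\sqrt{N\ln(10MNK)}}. \tag{4.10}$$

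*Proof* Fix $1\le r\le N$. Summing (4.6) over $k<r$ gives $Y^2\le X^2+2S$, so that $XY\le X^2+S$. Lemma 4.5 then yields $S\le X^2/4$.

Choose $j\le r$ with $|x_j|=X$, and sum (4.6) over $j\le k<r$. This gives

$$|x_r|^2\ge X^2-2S\ge X^2/2\ge1/2.$$

Thus $\|F_r\|\ge\omega/\sqrt2$. The same bound is clear for $r=0$, and $40\sqrt2<60$. □

**Corollary 4.7**

(i) *Fix $M\ge1$ and $A\ge0$, and let $C\le K\le CN^A$, with $C$ from Theorem 3.4. Then*

$$\inf\ \sup\ \min_{k\le N}\frac{\|F_k\|}{R}=\Theta\Big(\frac1{\sqrt{N\ln N}}\Big).$$

*The infimum is over schedules satisfying Assumption 4.1. The supremum is over problems satisfying Assumption 3.1, with $x_0\ne x^*$.*

(ii) *Let an infinite schedule satisfy B1 and B2 for all $N$, with the same $M$. Suppose it guarantees $\|F_k\|\le\epsilon_kR$ for all $k$ under Assumption 3.1. Then $\epsilon_k$ is not $o(1/\sqrt{k\ln k})$. In particular, it is not $O(1/k)$.*

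*Proof* Part (i) combines Theorems 3.4 and 4.6. For (ii), we may assume that $\{\epsilon_k\}$ is bounded. Then B3 holds for every $N$ with $K=\max\{1,\sup_k\epsilon_k\}$, and (4.10) bounds $\epsilon_N$ from below. □

Problem (4.5) is linear, but the nonlinear problems (4.3) cannot be dispensed with. If B3 is required only for affine maps, Theorem 4.6 fails.

**Proposition 4.8** *For $N=3m+2$ with $m\ge1$, there is a schedule satisfying B1 and B2 with $M=1$ such that, on every affine problem satisfying Assumption 3.1,*

$$\|F_k\|\le2R\quad(k\le N),\qquad\|F_N\|\le\frac{24R}{N+1}.$$

*Proof* After a translation, $F(x)=Ax$. An extragradient step of length $1/2$ has trial point $z=x-Ax/2$ and acts as $V=I-A/2+A^2/4$. Since $z^TAz\ge0$,

$$\|Vx\|^2\le\|x\|^2+\tfrac14\big(\|Az-Ax\|^2-\|Ax\|^2\big)\le\|x\|^2-\tfrac3{16}\|Ax\|^2.$$

Let $T=I-A/4$. The matrices $A,V,T$ commute, so

$$\|TVx\|^2\le\|Vx\|^2+\tfrac1{16}\|VAx\|^2\le\|x\|^2.$$

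Hence $\|T^jV^{m+1}\|\le1$ for $0\le j\le m+1$.

Take $m+1$ extragradient steps, which use $2m+2$ iterations and stay within distance $3R/2$ of the origin. Then run $m$ iterations of (2.4) with $\tau=1/4$ from $p=V^{m+1}x_0$. The $k$th iterate of this block is $(k+1)^{-1}\sum_{j=0}^kT^jp$, which has norm at most $R$. The final function value is $4(I-T^{m+1})p/(m+1)$, which has norm at most $8R/(m+1)$. □

**Remark 4.9** The restriction to three terms cannot be dropped either. Written in terms of the points at which $F$ is evaluated, the anchored Popov method of [16] reads

$$(k+2)x_{k+1}=x_0+(k+1)(x_k-\tau_{k-1}y_{k-1})-(k+2)\tau_kF_k\qquad(k\ge1),$$

with prescribed bounded steps $\tau_k$. Subtracting consecutive equations gives (2.3) with $b_k=k/(k+2)$ and an additional multiple of $y_{k-2}$. It follows from [16, Theorem 1] that this method satisfies $\|F_k\|=O(R/k)$ under Assumption 3.1.

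## 5 Conclusion

We determined the optimal worst-case rate of the direction (1.4), used without projection, among prescribed schedules that satisfy the sign, short-step and stability conditions B1–B3. The rate is $LR/\sqrt{N\ln N}$. It is asymptotically better than the worst case of the projection methods of [7] with a fixed initial step. It is polynomially worse than what four terms achieve in general, and than what three terms achieve on affine problems.

Algorithm 1 shows that this rate is attained, but no practical advantage is claimed for it. It needs the constant $L$, its guarantee concerns the ends of the stages, and the constant from our proof is large. The lower bound does not cover parameters computed from function values, momentum factors outside $[0,1]$, or unrestricted long steps. Whether any of these allows three terms to beat (1.5) is not settled here.
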